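# WHAT DOES DISCARDING DIRECTION COST? A PHASE DIAGRAM FOR LINEAR GRAPH FILTERS ON RANDOM RECURSIVE TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In experiments on hierarchies, a polynomial in the directed walk recovers depth from purely random node features, and a polynomial in the undirected walk does not. Known separations use hand-picked inputs and do not explain this. We analyze both filters on the random recursive tree with $n$ nodes, given $d\ge3$ Gaussian features, degree $K\ge3\log n$, a linear read-out and unrestricted coefficients. Error is weighted by the stationary measure of the undirected walk. First, the directed filter explains an expected fraction at least $1-1/(d-2)-o(1)$ of the variance of depth. Second, for $K=n^{\alpha+o(1)}$ and $d=n^{\beta+o(1)}$, the fraction explained by the best undirected filter tends to $0$ if $2\alpha+\beta<1$, and to $\min\{1,2\alpha+2\beta-1\}$ if $2\alpha+\beta>1$. With 16 features, matching a directed filter of degree $3\log n$ therefore takes undirected degree at least $n^{27/28-o(1)}$. Third, for labels that are random signs on subtrees, the line $2\alpha+\beta=1$ separates the regime where direction helps from the regime where it hurts. The proofs rest on two-sided estimates for the number of low Laplacian eigenvalues in intervals as short as $n^{-1+\varepsilon}$.

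## 1 INTRODUCTION

Spectral graph networks usually symmetrize their input graph. Directed alternatives (Zhang et al., 2021; Rossi et al., 2024) win on some tasks and lose on others, and one would like to know in advance which will happen.

Anonymous (2026) studies this question for polynomial filters on hierarchies. Given 16 Gaussian features that contain no information, a linear probe on the Krylov basis of the directed walk fits depth with $R^2$ between $0.49$ and $0.92$. With the undirected walk it reaches at most $0.19$. The positive results of that paper use a constant input or a root marker, and it lists the link to random features as empirical. Its main theorem shows that undirected filters need exponentially large monomial coefficients on the complete binary tree. Once such coefficients are allowed, degree equal to the height suffices there. **What a filter fitted to random features can express, with or without direction, has remained open.**

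We answer this question for depth and subtree labels on the random recursive tree, a standard model of a growing hierarchy. The read-out is linear and error is weighted by the undirected stationary measure. The lower bounds hold even if the coefficients are chosen with knowledge of the tree, the features and every label. No change of basis, optimizer or numerical precision can evade them. There are four contributions.

1. **An exponential separation in degree, with exact exponents.** The directed filter reads depth from noise at logarithmic degree (Theorem 1). Up to factors $n^{o(1)}$, the symmetric filter explains nothing until $dK^2$ reaches $n$, and explains everything only when $dK$ reaches $n$. We find the limiting $R^2$ in between, for depth and for depth bins (Theorem 3).
2. **A description of what the symmetric filter expresses.** At frequencies below $n^{-\varepsilon}$, fitting it acts as an ideal low-pass projection, with cutoff $(dK/n)^2$ up to factors $n^{o(1)}$. When $dK^2$ is polynomially smaller than $n$, only the constant passes (Theorem 2).
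3. **Local eigenvalue counts for random recursive trees.** Every interval $I\subset[0,n^{-\varepsilon}]$ of length at least $n^{-1+\varepsilon}$ holds $n|I|$ eigenvalues, up to polylogarithmic factors (Theorem 4). The tree has no continuous disorder, so the usual averaging arguments do not apply directly.
4. **A criterion for when direction helps.** For random subtree labels, away from boundary exponents, direction can only help when $dK^2\ll n$ and can only hurt when $dK^2\gg n$ (Theorem 5).

## 2 RELATED WORK

**Polynomial filters on random features.** Wang & Zhang (2022) prove that linear spectral networks are universal, given conditions on the spectrum and the features, at degree up to $n-1$. Propagated noise also serves as a positional encoding (Eliasof et al., 2023), including with magnetic operators (Xie & Wang, 2026). These works do not bound from below the degree a given label needs. Our operators, probe and depth labels follow Anonymous (2026), and Theorem 1 is a noisy version of that paper's telescoping formula for depth. Its bound for exchangeable features excludes coefficients fitted to the realized features.

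**Block Krylov methods.** Our feature space is a randomized block Krylov space. Meyer et al. (2024) and Chen et al. (2025) show that such spaces capture extreme eigenvectors at any block size, with logarithmic dependence on small eigenvalue gaps. Lemma 3 uses the same mechanism. Bakshi & Narayanan (2023) prove lower bounds for matrices with designed spectra. Lemma 2 is a Marcinkiewicz–Zygmund sampling argument in that spirit. The main new work is to show that an unweighted random tree has the spectrum both lemmas need.

**Spectra of random trees.** Bhamidi et al. (2012) prove convergence of the empirical spectral distribution of random recursive trees. Dadedzi & Wagner (2022) study its multiplicities, which grow linearly in $n$. These are statements at macroscopic scale. Local counts go back to Wegner (1981) and Minami (1996), who assume a random potential with a density. We treat attached subtrees as an energy-dependent potential, as Knowles & Polzer (2026) do. We then get smoothness from the nonlinearity of the tree recursion. That principle is familiar from van der Corput's method and from Bourgain & Dyatlov (2017). Our resampling step is related to that of Combes et al. (2009).

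## 3 PRELIMINARIES

**The hierarchy.** The random recursive tree $T_n$ has root $1$. Each node $v\in\{2,\dots,n\}$ independently picks a uniform parent $\mathrm{pa}(v)<v$. We write $D(v)$ for depth and $H$ for height. With high probability (w.h.p.), $H\le3\log n$ (Pittel, 1994).

**The two walks.** Set $\mathrm{pa}(1)=1$ and $(U_{\rm a}f)(v)=f(\mathrm{pa}(v))$. Let $L$ be the Laplacian of the undirected tree, let $w(v)=\deg(v)+1$, and let $W=\mathrm{diag}(w)$. The self-looped directed and undirected walks are
$$P=\tfrac12(I+U_{\rm a}),\qquad P_{\rm sym}=I-W^{-1}L .$$

**Frequencies.** Node signals carry the inner product $\langle f,g\rangle=\sum_v w(v)f(v)g(v)$, with norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. The operator $W^{-1}L$ has orthonormal eigenvectors $u_i$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2$. Let $N(I)$ count the eigenvalues in $I$. The *power spectrum* of a non-constant label $y$ is the probability measure
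$$\nu_y\ \propto\ \sum_{i\ge2}\langle y,u_i\rangle^2\,\delta_{\lambda_i}.$$

**Problem setting.** The features $X\in\mathbb R^{n\times d}$ are i.i.d. standard Gaussians, independent of the tree and the label. A degree-$K$ filter in an operator $M$, followed by a linear read-out, produces exactly the vectors in
$$\mathcal F(M)=\Big\{c\mathbf 1+\sum_{k=0}^K M^kXa_k:\ c\in\mathbb R,\ a_k\in\mathbb R^d\Big\}.$$
We study the best fit
$$R^2(M,y)=1-\frac{\mathrm{dist}(y,\mathcal F(M))^2}{\mathrm{dist}(y,\mathbb R\mathbf 1)^2}.$$
Throughout,
$$K=n^{\alpha+o(1)}\ge3\log n,\qquad d=n^{\beta+o(1)}\ge3,\qquad \alpha,\beta\ge0,\qquad 2\alpha+\beta\ne1, \tag{1}$$
and
$$\rho=\begin{cases}0,&2\alpha+\beta<1,\\ \min\{1,\,2\alpha+2\beta-1\},&2\alpha+\beta>1.\end{cases}$$

**Depth labels.** Put $Z=(D-\log n)/\sqrt{\log n}$. A *depth label* is $y=\Phi(Z)$, where $\Phi$ is the identity or a non-constant step function on finitely many intervals of positive length. Step functions model depth-quantile bins. Let $S_\Phi(\gamma)$ be the correlation of $\Phi(\Gamma)$ and $\Phi(\Gamma')$, where $\Gamma,\Gamma'$ are jointly Gaussian, standard, and have correlation $\gamma$. This function is continuous, with $S_\Phi(0)=0$, $S_\Phi(1)=1$ and $S_\Phi(\gamma)\le\gamma$.

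## 4 THE PHASE DIAGRAM

We treat the directed walk first (Theorem 1). We then describe the symmetric filter on smooth labels (Theorem 2) and apply this description to depth (Theorem 3, the main result). The spectral input is Theorem 4.

### 4.1 The directed walk reads depth from noise

**Theorem 1** (Depth from random features). *Assume (1). For every depth label,*
$$\mathbb E\,R^2(P,y)\ \ge\ 1-\frac{C_\Phi}{d-2}-o(1),$$
*where $C_\Phi$ depends only on $\Phi$. For the identity, $C_\Phi=1$.*

*Proof.* Let $X_1\in\mathbb R^d$ be the feature vector of the root, and let $f=XX_1/|X_1|^2$. Then $f(1)=1$. Given $X_1$, the other entries of $f$ are independent and centered, with variance $|X_1|^{-2}$. This variance has mean $1/(d-2)$.

Write $y=F(D)$ and $c_k=F(k)-F(k+1)$. Since $U_{\rm a}=2P-I$, the vector $F(H)\mathbf 1+\sum_{k<H}c_kU_{\rm a}^kf$ lies in $\mathcal F(P)$ when $H\le K$. At node $v$, the terms with $k\ge D(v)$ read the root, and together with $F(H)$ they telescope to $y(v)$. The other terms read distinct non-root nodes. So the mean squared error at $v$ is $\sum_{k<D(v)}c_k^2/(d-2)$.

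For the identity, $\sum_{k<D(v)}c_k^2=D(v)/\log n$, whose weighted average tends to $1$. For a step function the sum is bounded. The weighted variance of $y$ tends to $\mathrm{Var}\,\Phi(\Gamma)>0$. Both limits hold in probability (App. A.4, Step 1). □

### 4.2 The symmetric filter is an ideal low-pass filter

**Theorem 2** (Low-pass law). *Assume (1) and fix $\varepsilon>0$. Let $y$ be any non-constant label independent of $X$. It may depend on the tree. Up to errors that tend to zero in probability:*

(A) *If $2\alpha+\beta<1$, then $R^2(P_{\rm sym},y)\le\nu_y\big((n^{-\varepsilon},2]\big)$.*

(B) *If $2\alpha+\beta>1$, then*
$$\nu_y\big([0,n^{\rho-1-\varepsilon}]\big)\ \le\ R^2(P_{\rm sym},y)\ \le\ \nu_y\big([0,n^{\rho-1+\varepsilon}]\cup(n^{-\varepsilon},2]\big).$$

*Proof sketch.* Near frequency $\lambda$, a polynomial of degree $K$ resolves windows of width about $\sqrt\lambda/K+1/K^2$. By Theorem 4, such a window holds about $n\sqrt\lambda/K+n/K^2$ eigenvectors. With $d$ features, the read-out can set $d$ of their coefficients. A window with fewer than $d$ eigenvectors is recovered, and in a window with many more the output is noise. The full proof is in App. A.1. □

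### 4.3 A degree separation for depth

**Theorem 3** (Phase diagram for depth). *Assume (1). For every depth label,*
$$R^2(P_{\rm sym},y)\ \longrightarrow\ S_\Phi(\rho)\qquad\text{in probability.}$$
*The limit is $\rho$ for depth itself, and $\frac2\pi\arcsin\rho$ for the two-class label $\mathbf 1\{D>\log n\}$.*

*Proof sketch.* Depth accumulates evenly over logarithmic time. Its components below frequency $n^{\gamma-1}$ record the part of a node's ancestry among the first $n^\gamma$ nodes. This gives $\nu_y([0,n^{\gamma-1}])\to S_\Phi(\gamma)$, and Theorem 2 applies. The full proof is in App. A.4. □

For $\beta>0$ the transition is discontinuous. As $2\alpha+\beta$ crosses $1$, the explained variance of depth jumps from $0$ to $\beta$.

**Corollary 1** (Sixteen features). *Let $d=16$ and $y=D$. The directed filter of degree $\lceil3\log n\rceil$ has expected $R^2$ at least $13/14-o(1)$. The symmetric filter needs degree $n^{1/2-o(1)}$ for its expected $R^2$ to stay away from zero, and degree $n^{27/28-o(1)}$ for it to reach $13/14-o(1)$.*

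### 4.4 Counting low eigenvalues

An unrestricted polynomial can place zeros on $K$ clusters of eigenvalues, however large the clusters are. A lower bound must therefore show that eigenvalues are spread out at the resolution of the filter.

**Theorem 4** (Local eigenvalue counts). *Fix $\varepsilon\in(0,\frac12)$. There is a constant $C$ such that w.h.p., for all intervals $I\subset[0,n^{-\varepsilon}]$:*

(i) $N(I)\le(\log n)^C(1+n|I|)$;

(ii) $N(I)\ge(\log n)^{-C}\,n|I|$ *if* $|I|\ge n^{-1+\varepsilon}$;

(iii) $N(I)\le2$ *if* $|I|\le2n^{-4}$.

*Proof sketch.* At frequency $\lambda$, a branch acts on its parent as a random potential. Adding a leaf moves this potential by about $\lambda$, so its law is spread out at resolution $\lambda$. That is far too coarse. However, potentials add at a node and pass through $t\mapsto t/(1-t)$ along an edge. Two levels of this recursion, with boundedly many branches, give a law that is smooth at resolution $n^{-10}$. Resampling these structures one at a time bounds both tails of $N(I)$. The full proof is in Apps. A.2 and A.3. □

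## 5 PREDICTING WHEN DIRECTION HELPS

Depth is defined by the orientation. We now consider category labels, which are constant on connected regions of the tree.

**Subtree labels.** Fix $\gamma\in(0,1)$ and let $m=\lceil n^\gamma\rceil$. Give nodes $1,\dots,m$ independent uniform signs. Every later node inherits the sign of its parent.

**Theorem 5** (Operator choice). *Assume (1), and let $y$ be a subtree label with $\gamma\notin\{\beta,\rho\}$. Then, in probability,*
$$R^2(P,y)\to\mathbf 1\{\gamma<\beta\},\qquad R^2(P_{\rm sym},y)\to\mathbf 1\{\gamma<\rho\}.$$

The proof is in App. A.4. Table 1 collects the results.

*Table 1: Limits on the random recursive tree. The last two columns assume $2\alpha+\beta>1$.*

| | $2\alpha+\beta<1$ | $\alpha+\beta<1$ | $\alpha+\beta\ge1$ |
|---|---|---|---|
| depth $R^2$, directed ($d\to\infty$) | $1$ | $1$ | $1$ |
| depth $R^2$, symmetric | $0$ | $2\alpha+2\beta-1$ | $1$ |
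| subtree labels fitted, directed | $\gamma<\beta$ | $\gamma<\beta$ | $\gamma<\beta$ |
| subtree labels fitted, symmetric | none | $\gamma<2\alpha+2\beta-1$ | all |

**The selection rule.** Above the line $2\alpha+\beta=1$ we have $2\alpha+2\beta-1>\beta$. So for subtree labels the directed walk is the better choice below the line, and the symmetric walk is the better choice above it. The directed walk gains nothing from degrees beyond the height, whereas the symmetric walk keeps resolving new frequencies. These labels agree across almost every edge, so direction can be decisive even under near-perfect homophily.

## 6 LIMITATIONS

(i) *Architecture.* The lower bounds concern linear read-outs of Gaussian features. They do not cover a trained nonlinear feature map or a nonlinear read-out. (ii) *Metric.* Nodes have weight $\deg+1$. The same limits under uniform weights would need control of the spectrum above $n^{-\varepsilon}$, which we do not have. (iii) *Scope.* We treat one tree model and one symmetric operator. Magnetic and teleported operators, and the boundary exponents, remain open. (iv) *Finite sizes.* The results are asymptotic and the polylogarithmic factors are large. We report no experiments.

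## 7 CONCLUSION

On random recursive trees with Gaussian features and a linear read-out, the cost of discarding direction can be computed at the level of exponents. Near-perfect recovery of depth takes $O(\log n)$ coefficients with direction and nearly $n$ without it. For random subtree labels, the better operator changes where $dK^2$ crosses $n$. Both effects arise because the undirected walk has many low frequencies, spread too evenly for a short polynomial to separate.

## REFERENCES

Anonymous. When does direction help? A separation theorem for directed polynomial graph filters. Submission to ICLR 2027, 2026.

A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.

S. Bhamidi, S. N. Evans, and A. Sen. Spectra of large random trees. *J. Theoret. Probab.*, 25, 2012.

J. Bourgain and S. Dyatlov. Fourier dimension and spectral gaps for hyperbolic surfaces. *Geom. Funct. Anal.*, 27, 2017.

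T. Chen, E. N. Epperly, R. A. Meyer, C. Musco, and A. Rao. Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486, 2025.

J.-M. Combes, F. Germinet, and A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. *J. Stat. Phys.*, 135, 2009.

K. Dadedzi and S. Wagner. On the distribution of eigenvalues of increasing trees. arXiv:2208.05575, 2022.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

L. Devroye. Applications of the theory of records in the study of random trees. *Acta Inform.*, 26, 1988.

M. Eliasof, F. Frasca, B. Bevilacqua, E. Treister, G. Chechik, and H. Maron. Graph positional encoding via random feature propagation. *ICML*, 2023.

T. Erdélyi. Remez-type inequalities on the size of generalized polynomials. *J. London Math. Soc.*, 45, 1992.

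A. Knowles and S. Polzer. Density of states of randomly sprinkled graphs. arXiv:2609.17348, 2026.

R. A. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*, 2024.

N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.*, 177, 1996.

B. Pittel. Note on the heights of random recursive trees and random $m$-ary search trees. *Random Structures Algorithms*, 5, 1994.

E. Rossi, B. Charpentier, F. Di Giovanni, F. Frasca, S. Günnemann, and M. M. Bronstein. Edge directionality improves learning on heterophilic graphs. *LoG 2023*, PMLR 231, 2024.

A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28, 2006.

X. Wang and M. Zhang. How powerful are spectral graph neural networks. *ICML*, 2022.

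F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 44, 1981.

J. Xie and Y. Wang. Eigenbasis-independent learnable spectral positional encodings for directed graphs via Hermitian block Krylov subspaces. arXiv:2607.07032, 2026.

X. Zhang, Y. He, N. Brugnone, M. Perlmutter, and M. Hirn. MagNet: A neural network for directed graphs. *NeurIPS*, 2021.

## A PROOFS

**Conventions.** Let $\ell=\log^2n$, with $n$ large. Constants $C,c>0$ may depend on $\varepsilon$ and $\Phi$. We write $A\lesssim B$ for $A\le\ell^CB$. An event is *negligible* if its probability is $n^{-\omega(1)}$. W.h.p. $\max w\le\ell$ (App. A.2).

The Dirichlet energy $\mathcal E(f)=\sum_i\lambda_i\langle f,u_i\rangle^2$ is the sum of squared differences of $f$ over edges. Let $\mathcal E_S$ be its restriction to the edges inside $S$. If $v,v'$ lie in a connected set $S$, Cauchy–Schwarz gives
$$(f(v)-f(v'))^2\le\mathrm{dist}(v,v')\,\mathcal E_S(f). \tag{2}$$

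### A.1 From eigenvalue counts to expressibility

Lemmas 2 and 3 hold on any connected graph with $w\le\Delta\le n$. Write $\mathcal F=\mathcal F(P_{\rm sym})$, and let $\hat X_i\in\mathbb R^d$ list the inner products of $u_i$ with the columns of $X$. Any $m$ of these rows form a matrix $\Sigma^{1/2}\Omega$, where $\Omega$ is standard Gaussian and $I\preceq\Sigma\preceq\Delta I$.

On a band $[0,B]$ we use the angle $\theta\in[0,\pi]$ given by $\lambda=B\sin^2(\theta/2)$. Polynomials in $\lambda$ correspond to cosine polynomials in $\theta$ of the same degree.

**Lemma 1** (Cutoff). *Let $A\subset[0,\pi]$, $\delta\in(0,1]$ and $k\in\mathbb N$. There is a cosine polynomial $0\le r\le1$ of degree at most $Ck/\delta$ with $r\ge1-e^{-k}$ on $A$, and $r\le e^{-k}$ at distance at least $\delta$ from $A$.*

*Proof.* Take a Fejér mean of order $C/\delta$ of the indicator of the $\delta/2$-neighborhood of $\pm A$. It is at least $\frac34$ on the first set and at most $\frac14$ on the second. Compose it with the polynomial $s\mapsto\Pr[\mathrm{Bin}(8k,s)\ge4k]$ and apply Hoeffding's inequality. □

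**Lemma 2** (Crowded bands are lost). *Let $B\in(0,2]$, and let $\theta_0=0$ or $1/K\le\theta_0\le1/16$. Partition $[0,\pi]$ into windows of equal length $h\le c/(K\sqrt\Delta)$. Suppose every window meeting $(\theta_0,\pi-\theta_0)$ contains the angles of at least $m\ge16d$ nonzero eigenvalues. Let $g\perp\mathbf 1$ be a fixed combination of eigenvectors with angles in $A=[2\theta_0,\pi-2\theta_0]$. Then*
$$\mathbb E\|\mathrm{Proj}_{\mathcal F}\,g\|^2\le C\big(\Delta d/m+h^{-1}e^{-m/32}\big)\|g\|^2 .$$

*Proof.* Every $f\in\mathcal F$ satisfies $\langle f,u_i\rangle=\hat X_i\cdot q(\theta_i)$ whenever $0<\lambda_i\le B$, for some $\mathbb R^d$-valued cosine polynomial $q$ of degree at most $K$.

*Step 1: removing the ends.* If $\theta_0=0$, let $r=1$. Otherwise we use the Remez inequality (Erdélyi, 1992): a trigonometric polynomial of degree $K$ that is bounded by $1$ outside a subset of the circle of measure $s\le\pi/2$ is bounded everywhere by $e^{CKs}$.

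Take $s=16\theta_0$. The modulus of each coordinate of $q$ is then at least $e^{-CK\theta_0}$ times its maximum on a set of measure $16\theta_0$. At least half of this set lies in $\pm A$. Hence
$$\int_{[0,\pi]\setminus A}|q|^2\le e^{CK\theta_0}\int_A|q|^2 .$$
Take $r$ from Lemma 1, with $\delta=\theta_0$ and $k$ a large multiple of $K\theta_0$.

In both cases $r\ge\frac12$ on $A$, and $p=rq$ has degree $K'\le CK$. Also, at least half of $\int_0^\pi|p|^2$ comes from $(\theta_0,\pi-\theta_0)$.

*Step 2: sampling.* Select $m$ nonzero eigenvalues in each window $J$ that meets $(\theta_0,\pi-\theta_0)$. The singular values of a standard Gaussian $m\times d$ matrix lie within $\sqrt d+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). So, except with probability $Ch^{-1}e^{-m/32}$, every selected block of rows $\hat X_i$ has singular values in $[\sqrt m/2,\,2\sqrt{\Delta m}]$. Assume this.

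Let $\sigma_J^2$ be the sum of $(\hat X_i\cdot p(\theta_i))^2$ over the indices selected in $J$. Then $\sum_J\sigma_J^2\le\|f\|^2$. For $\theta\in J$, write $p(\theta_i)-p(\theta)$ as an integral of $p'$. Minkowski's inequality gives
$$\tfrac12\sqrt m\,|p(\theta)|\le\sigma_J+2\sqrt{\Delta m}\int_J|p'| .$$
Square this, integrate over $J$, and sum over $J$:
$$\frac m8\int_0^\pi|p|^2\le2h\|f\|^2+8\Delta mh^2\int_0^\pi|p'|^2 .$$
By Parseval, $\int|p'|^2\le K'^2\int|p|^2$. The bound on $h$ absorbs the last term, so $\int_0^\pi|p|^2\le32h\|f\|^2/m$.

*Step 3: correlation with $g$.* Write $p=\sum_{k\le K'}p_k\cos k\theta$. Then $\langle g,f\rangle=\sum_kp_k\cdot v_k$, where
$$v_k=\sum_i\frac{\langle g,u_i\rangle}{r(\theta_i)}\cos(k\theta_i)\,\hat X_i,\qquad\mathbb E|v_k|^2\le4\Delta d\,\|g\|^2 .$$
The $v_k$ do not depend on $f$. Thus $\langle g,f\rangle^2\le C(h/m)\|f\|^2\sum_k|v_k|^2$ for all $f\in\mathcal F$ at once. Since $hK'\le C$, the claim follows. □

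**Lemma 3** (Sparse bands are recovered). *Take $B=2$, $\delta\in(0,1]$ and an integer $s\ge0$. Call $u_i$ resolvable if at most $d$ eigenvalues lie within $n^{-4}$ of $\lambda_i$, and at most $d+s$ have angle within $\delta$ of $\theta_i$. Suppose $K\ge C(s+1)\delta^{-1}\log n$. Then w.h.p. every $g$ in the span of the resolvable eigenvectors has $\mathrm{dist}(g,\mathcal F)\le n^{-1/2}\|g\|$.*

*Proof.* Fix a resolvable $u_i$, and let $\mathcal W$ index the angles within $\delta$ of $\theta_i$. Choose $S\subset\mathcal W$ of size $\min(d,|\mathcal W|)$ that contains every $j\in\mathcal W$ with $|\lambda_j-\lambda_i|\le n^{-4}$.

A standard Gaussian $k\times k$ matrix has least singular value below $t$ with probability at most $2.35\,t\sqrt k$ (Sankar et al., 2006). So w.h.p., for every such $i$, some vector $a$ supported on the first $|S|$ coordinates has $|a|\le n^3$ and $\hat X_j\cdot a=\delta_{ij}$ for $j\in S$. By Markov's inequality, the first $\min(d,n)$ columns of $\hat X$ have Frobenius norm at most $n^2$ w.h.p.

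Let $q(\lambda)=\prod_{j\in\mathcal W\setminus S}(\lambda-\lambda_j)/(\lambda_i-\lambda_j)$. It has degree at most $s$ and is bounded by $(2n^4)^s$ on $[0,2]$. Take $r$ from Lemma 1, with $A=\{\theta_i\}$ and $k=\lceil C(s+1)\log n\rceil$. Applying the filter $qr$ to $Xa$ gives $u_i$ up to error
$$e^{-k}\big(1+(2n^4)^sn^5\big)\le1/n .$$
Summing over $i$ with Cauchy–Schwarz proves the claim. □

**Theorem 2 (low-pass law).** The statement only gets stronger as $\varepsilon$ decreases, so take $\varepsilon$ small. Center $y$, and condition on $y$ and on a tree for which Theorem 4 holds. We use Lemma 2 with $\Delta=\ell$ and $h=\pi/\lceil K\ell\rceil$.

*(A).* Take $B=n^{-\varepsilon}$ and $\theta_0=0$. In the variable $\lambda$, each window has length at least $cBh^2\ge n^{\beta-1+2\varepsilon}$. By Theorem 4(ii) it holds at least $m=\lceil n^{\beta+\varepsilon}\rceil$ nonzero eigenvalues. Let $g$ be the part of $y$ in $[0,B]$. Lemma 2 gives $\|\mathrm{Proj}_{\mathcal F}\,g\|=o(\|y\|)$ in probability. Hence $\|\mathrm{Proj}_{\mathcal F}\,y\|\le\|y-g\|+o(\|y\|)$, which is the claim.

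*(B), upper bound.* This is trivial if $\rho=1$. Otherwise take $B=n^{-\varepsilon/4}$ and define $\theta_0$ by $B\sin^2\theta_0=n^{\rho-1+\varepsilon}$. Then $\theta_0=n^{\alpha+\beta-1+5\varepsilon/8+o(1)}$ lies in $[1/K,1/16]$. The set $A$ covers the band $[n^{\rho-1+\varepsilon},n^{-\varepsilon}]$. Each relevant window has $\lambda$-length at least
$$cBh\theta_0=n^{\beta-1+3\varepsilon/8-o(1)}.$$
So we may take $m=\lceil n^{\beta+\varepsilon/4}\rceil$ and conclude as in (A).

*(B), lower bound.* If $\alpha=0$, then $\beta>1$ and $\mathcal F=\mathbb R^n$. Otherwise let $\delta=n^{\varepsilon/8}/K$ and $\theta_*=n^{(\rho-1-\varepsilon)/2}$. Suppose $\lambda_i\le\theta_*^2$. The angles within $\delta$ of $\theta_i$ form a $\lambda$-interval inside $[0,n^{-\varepsilon/2}]$, of length at most
$$C\delta(\theta_*+\delta)\le n^{\beta-1-\varepsilon/4}.$$
By Theorem 4(i) it holds at most $d+\ell^C$ eigenvalues. By Theorem 4(iii), $u_i$ is resolvable with $s=\lceil\ell^C\rceil$. Lemma 3 then recovers the part of $y$ in $[0,\theta_*^2]$. □

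### A.2 The response of a branch

**Continuous time.** In the Yule tree $\mathcal Y_a$, every node produces children at rate one, starting from a single root, for time $a$. Its size equals $s$ with probability $e^{-a}(1-e^{-a})^{s-1}$. Its successive shapes are random recursive trees, independent of the birth times. Thus $\mathcal Y_{\log n}$ has $n$ nodes with probability at least $1/(en)$, and is then distributed as $T_n$. It suffices to prove Theorem 4 with failure probability $o(1/n)$ for $\mathcal Y_{\log n}$, on the event that it has $n$ nodes.

The *branch* at a non-root node consists of that node and its descendants. The ages of a node's children form a rate-one Poisson process. Given these ages, their branches are independent Yule trees.

Call $\mathcal Y_a$ *regular* if it has at most $\ell e^a$ nodes, and its height and degrees are at most $\ell/4$. Irregularity is negligible, uniformly in $a\le\log n$. Indeed, the size is geometric, the expected number of nodes at depth $k$ is $a^k/k!$, and each node's number of children is dominated by a Poisson variable of mean $\log n$.

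**The recursion.** Let $\varphi(t)=t/(1-t)$. For a non-root node $v$, define
$$t_v(z)=2z+\sum_{v'\text{ child of }v}x_{v'}(z),\qquad x_v(z)=z+\varphi(t_v(z)).$$
Gaussian elimination of $L-zW$ from the leaves has pivot $1-t_v(z)$ at $v$. Eliminating the branch at $v$ yields the matrix of the tree without that branch, with $x_v(z)$ subtracted from the diagonal entry of the parent. We call $x_v$ the *response* of the branch. A branch is *tame* at $\lambda>0$ if $t(\lambda)\le\frac12$ at all its nodes.

From now on, $n^{-2}\le\lambda\le2n^{-\varepsilon}$, $\eta=n^{-10}$ and $z=\lambda+i\eta$.

**Lemma 4** (Tame branches). *Grow a branch leaf by leaf, keeping its height at most $\ell-2$.*

(i) *While it is tame, each node raises $x(\lambda)$ by between $3\lambda$ and $4\lambda\ell^2$. Tameness can be lost only from a state with $x(\lambda)\ge1-16\lambda\ell^2$. A tame branch has at most $1/\lambda$ nodes.*

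(ii) *If it is tame and has $s$ nodes, then $|x(z)-x(\lambda)|\le4\ell^2s\eta$ and $\mathrm{Im}\,x(z)\ge s\eta$.*

*Proof.* In a tame branch, $t_v\ge2\lambda$ and $t_{\mathrm{pa}(v)}\ge\varphi(t_v)$. The latter reads $1/t_v\ge1/t_{\mathrm{pa}(v)}+1$. So $t\le1/(k+2)$ at depth $k$ below the top. Along any downward path, therefore,
$$1\le\prod(1-t_v)^{-1}\le\ell . \tag{3}$$
We also use the identity
$$\varphi(t')-\varphi(t)=\frac{t'-t}{(1-t)(1-t')} . \tag{4}$$

(i) A leaf has response in $[3\lambda,4\lambda]$. Propagating it upward by (3) and (4) gives the increments. Since a tame branch has $x\le1+\lambda$, the size bound follows.

Suppose a new leaf destroys tameness, and let $v$ be a lowest node at which $t$ now exceeds $\frac12$. The branches below $v$ are tame, so $t_v$ rose by at most $4\lambda\ell^2$. Before the step, $t\ge\frac12-4\lambda\ell^2$ held at $v$, and hence at the top. As $\varphi'\le4$ on $[0,\frac12]$, this gives the stated bound on $x$.

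(ii) Induct from the leaves. The inductive bound gives $|t_v(z)-t_v(\lambda)|\le n^{-7}$ at every node. Unrolling (4), each node then contributes at most $3\eta\,(1+o(1))\ell^2$ to $|x(z)-x(\lambda)|$. Also $|1-t_v(z)|\le1-2\lambda+n^{-7}\le1$. So
$$\mathrm{Im}\,x_v=\eta+\frac{\mathrm{Im}\,t_v}{|1-t_v|^2}\ge\eta+\sum_{v'}\mathrm{Im}\,x_{v'} .\qquad\square$$

The next lemma turns spread at resolution $\lambda$ into Fourier decay at far higher frequencies.

**Lemma 5** (Nonlinear smoothing). *Let $j\ge2$, $\Lambda\ge1$ and $t_0\ge0$. Let $\zeta_1,\dots,\zeta_j\ge0$ be independent, with $t_0+\sum_s\zeta_s\le\frac12$ almost surely. Suppose $\Pr[\zeta_s\in J]\le\Lambda|J|$ for all intervals with $|J|\ge\lambda$. Then, for $1\le|\xi|\le\lambda^{-j/2}$,*
$$\Big|\mathbb E\exp\Big(i\xi\varphi\big(t_0+\textstyle\sum_s\zeta_s\big)\Big)\Big|\le C_j\Lambda|\xi|^{-c_j}.$$

*Proof.* We first recall a standard bilinear bound. Let $\omega_1,\omega_2\in[-1,1]$ be independent, and let $\tau\ge1$. If each gives mass at most $Q$ to every interval of length $1/\tau$, then
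$$|\mathbb Ee^{i\tau\omega_1\omega_2}|^2\le C\tau Q^2 . \tag{5}$$
To see this, let $\psi$ be the characteristic function of $\omega_1$. Bounding $|\psi|^2$ on each unit interval gives
$$\mathbb E|\psi(\tau\omega_2)|^2\le CQ\int_{-2\tau}^{2\tau}\big(|\psi|^2+|\psi'|^2\big).$$
Insert the weight $e^{-s^2/\tau^2}$ and expand the squares with an independent copy $\omega_1'$. The integral is at most $C\tau\,\mathbb Ee^{-\tau^2(\omega_1-\omega_1')^2/4}\le C\tau Q$. This proves (5).

Now take $\xi$ large and positive. Define $h$ by $\xi h^j=h^{-1/2}$, so that $h^2\ge\lambda$. Put $\kappa=1/(8j)$. Partition the line into cells of length $h$, and condition on the cell of each $\zeta_s$. Cells of mass below $h^{1+\kappa}$ have total probability at most $2jh^\kappa$, so we may discard them.

Let $\zeta_s^0,\zeta_s^1$ be independent copies of $\zeta_s$ given its cell, and let $\omega_s=(\zeta_s^1-\zeta_s^0)/h$. Then
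$$\Pr[\omega_s\in J]\le\Lambda h^{-\kappa}|J|\qquad\text{whenever }|J|\ge h .$$
Apply Cauchy–Schwarz once in each variable. This bounds the $2^j$-th power of the modulus of the conditional expectation by $\mathbb Ee^{i\Theta}$. Here $\Theta$ is the $j$-fold mixed difference of the phase over the box with corners $\zeta_s^0,\zeta_s^1$.

On $[0,\frac12]$ we have $1\le\varphi^{(j)}\le C_j$ and $|\varphi^{(j+1)}|\le C_j$. So
$$\Theta=c_*h^{-1/2}\,\omega_1\cdots\omega_j+O_j(h^{1/2}),$$
where $c_*\in[1,C_j]$ depends only on the cells.

Except with probability $2j\Lambda h^\kappa$, all of $|\omega_3|,\dots,|\omega_j|$ exceed $h^{2\kappa}$. In that case the coefficient of $\omega_1\omega_2$ has modulus $\tau\in[h^{-1/4},C_jh^{-1/2}]$. By (5) with $Q=\Lambda h^{-\kappa}/\tau$, the expectation over $\omega_1,\omega_2$ is at most $C\Lambda h^{1/8-\kappa}\le C\Lambda h^\kappa$. Thus $\mathbb Ee^{i\Theta}\le C_j\Lambda h^\kappa$. Taking $2^j$-th roots proves the lemma. □

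**Gadgets.** Fix $E\in[1/(4n\ell),\,n^{-\varepsilon}]$ and define $b$ by $e^b=1/(E\ell^6)$. Put $j=\lceil30/\varepsilon\rceil$ and $k=\lceil3/c_j\rceil$.

A node *carries a gadget* if exactly $k$ of its children have age in $[b+1,b+2]$, and each of these has exactly $j$ children with age in $[b,b+1]$. The branches at the $k$ children are the *arms*. The branches at the $jk$ grandchildren are the *dials*. A node of age at least $b+2$ carries a gadget with constant probability.

Condition on the ages of the dials and on the rest of the arms. Outside a negligible event, the rest of each arm obeys the regularity bounds, and we assume this. The dials are independent Yule trees, and we condition each on being regular. Let $V$ be the total response of the arms.

**Lemma 6** (Gadgets are smooth). *For $\lambda\in[E,2E]$, the arms are tame, $0\le V(\lambda)\le C\ell^{-3}$, and*
$$|\mathbb Ee^{i\xi V(\lambda)}|\lesssim(1+|\xi|)^{-3}\qquad\text{for }|\xi|\le1/\eta . \tag{6}$$

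*Proof.* An arm has at most $C/(E\ell^5)$ nodes, so Lemma 4(i) gives the first two claims. Given the sequence of shapes of a dial, its response increases with its size in steps of at least $3\lambda$. Before conditioning on regularity, each size has probability at most $e^{-b}=E\ell^6$. So the responses of the dials satisfy the hypothesis of Lemma 5 with $\Lambda=3\ell^6$. Since $\lambda^{-j/2}\ge1/\eta$, multiplying over the $k$ independent arms gives (6). □

### A.3 Local eigenvalue counts

**Lemma 7** (Resampling). *Let $N\ge0$ and $A_p\ge0$ be functions of independent variables indexed by $p$. Suppose that changing one variable changes $N$ by at most $r$. Let $\mathbb E_p$ average over the $p$-th variable alone. For $q\ge0$:*

(i) *If always $N\le\sum_pA_p$ and $\sum_p\mathbb E_pA_p\le\mu$, then $q\Pr[N\ge q]\le\mu\Pr[N\ge q-r]$.*

(ii) *If always $\sum_pA_p\le N+1$ and $\sum_p\mathbb E_pA_p\ge\mu$, then $\mu\Pr[N\le q]\le(q+r+1)\Pr[N\le q+r]$.*

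*Proof.* Exchanging the $p$-th variable with an independent copy gives
$$\mathbb E[A_p\mathbf 1_{N\ge q}]\le\mathbb E[(\mathbb E_pA_p)\mathbf 1_{N\ge q-r}],\qquad\mathbb E[A_p\mathbf 1_{N\le q+r}]\ge\mathbb E[(\mathbb E_pA_p)\mathbf 1_{N\le q}].$$
Sum over $p$. □

**Theorem 4: reductions.** The eigenvector $u_2$ changes sign and has an entry of modulus at least $(3n)^{-1/2}$. So (2) gives $\lambda_2\ge1/(3n\ell)$ on a regular tree. It therefore suffices to treat intervals
$$I=[E,E+|I|]\subset[E,2E],\qquad E\in[1/(4n\ell),\,n^{-\varepsilon}],$$
with endpoints in $n^{-4}\mathbb Z$. For (i), cover a general interval by $O(\log n)$ of these. For (ii), pass to a subinterval of its upper half, of at least a third of its length. For (iii), enlarge it to length $3n^{-4}$. There are polynomially many such intervals, so negligible events can be ignored.

Given $a<\log n$, the *skeleton* consists of the nodes older than $a$. The rest of the tree consists of independent copies of $\mathcal Y_a$, one rooted at each skeleton node. We call these the *hanging trees*. If they are regular and the tree has $n$ nodes, the skeleton has at least $n/(\ell e^a)$ nodes.

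Let $G(z)=(L-zW)^{-1}$, so that
$$\mathrm{Im}\,G_{vv}(z)=\sum_i\frac{\eta\,u_i(v)^2}{(\lambda_i-\lambda)^2+\eta^2}. \tag{7}$$

**Theorem 4: parts (i) and (iii).** Take $a=b+2$. We may assume that the skeleton is regular and has at least $\ell$ nodes. In particular it has $\lesssim nE$ nodes.

*Step 1: gadgets see every low eigenvector.* Partition the skeleton into connected blocks of between $\ell$ and $\ell^2$ nodes. To do so, repeatedly cut off a minimal descendant subtree with at least $\ell$ nodes, and merge the remainder into the last block. Outside a negligible event, each block contains a node $p$ that carries a gadget. Choose one such node per block.

Condition on everything except the dials of these nodes, as in Lemma 6. We may assume that the conditioned part obeys the regularity bounds. The $p$-th independent variable is the set of dials at $p$.

Together with its hanging trees, a block has total weight at most $C\ell^4e^a\le C/(E\ell^2)$ and diameter at most $2\ell$. For $\lambda_i\le2E$, applying (2) in each block gives
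$$1=\|u_i\|^2\le\frac C{E\ell^2}\Big(2\sum_pu_i(p)^2+8\ell E\Big).$$
Hence $\sum_pu_i(p)^2\ge E$. By (7),
$$N(I)\le\sum_pA_p,\qquad A_p=\frac2E\int_I\mathrm{Im}\,G_{pp}(\lambda+i\eta)\,d\lambda .$$

*Step 2: averaging one gadget.* We have $G_{pp}=1/(Y-V(z))$, where $1/Y$ is the corresponding entry for the tree without the arms at $p$. So $Y$ does not depend on the dials at $p$, and $\mathrm{Im}\,Y\le-\eta$.

If the arms have $s$ nodes in total, Lemma 4(ii) gives $|Y-V(z)|\ge s\eta$ and $|V(z)-V(\lambda)|\le4\ell^2s\eta$. Therefore
$$|G_{pp}|\le\frac{5\ell^2}{|Y-V(\lambda)|}\le\frac{5\ell^2}{\max\{\eta,\,|\mathrm{Re}\,Y-V(\lambda)|\}}.$$
Esseen's concentration inequality bounds $\Pr[V(\lambda)\in J]$ by $C|J|\int_{|\xi|\le1/|J|}|\mathbb Ee^{i\xi V(\lambda)}|\,d\xi$. By (6) this is $\lesssim|J|$ whenever $|J|\ge\eta$. A dyadic sum then gives $\mathbb E_p|G_{pp}|\lesssim1$. Thus $\sum_p\mathbb E_pA_p\le\mu:=\ell^Cn|I|$.

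*Step 3: resampling.* Delete row and column $p$ from $L$ and $W$. By interlacing, this changes $N(I)$ by at most one. The arms at $p$ then decouple. They have no eigenvalue in $[0,2E]$, since all their pivots at $2E$ are positive. The remaining matrix does not depend on the dials at $p$. So Lemma 7(i) applies with $r=2$.

Iterating it shows that the event $N(I)>2\mu+2\ell+2$ is negligible. This proves (i).

Taking $q=1$ and then $q=3$ gives $\Pr[N(I)\ge3]\le\mu^2$. For $|I|=3n^{-4}$ this is $\lesssim n^{-6}$. There are at most $n^4$ such intervals, so the total is $o(1/n)$. This proves (iii).

**Theorem 4: part (ii).** Here $E\ge|I|\ge n^{-1+\varepsilon}/3$. Put $a_0=\log(1/E)$ and $a=a_0+2$. Condition on a regular skeleton with $\gtrsim nE$ nodes. The independent variables are now the hanging trees, each conditioned on being regular. Since $|G_{vv}|\le n^{10}$, negligible events do not affect the expectations below.

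*Step 1: a statistic bounded by $N(I)+1$.* Call a child $v$ of a skeleton node $p$ *large* if it lies in the hanging tree at $p$ and its branch has at least $1/(E\ell^3)$ nodes. The branches at large nodes are disjoint. Averaging (2) over each of them gives, for $\lambda_i\le2E$,
$$\sum_{v\text{ large}}u_i(v)^2\le2E\ell^3+4\ell E\le3E\ell^3 .$$
Let $I'$ be the middle third of $I$, and put
$$A_p=\frac1{10E\ell^3}\sum_{v\text{ large child of }p}\ \int_{I'}\mathrm{Im}\,G_{vv}(\lambda+i\eta)\,d\lambda .$$
By (7), each eigenvalue in $I$ contributes at most $3\pi/10<1$ to $\sum_pA_p$. The others together contribute at most $n\eta/(E|I|)\le1$. Hence $\sum_pA_p\le N(I)+1$.

*Step 2: a branch that can be tuned.* Call a node $v$ of age in $[a_0+1,a_0+2]$ a *resonator* if its children older than $b+1$ are exactly the $k$ children of a gadget and two further children, with ages in $[a_0,a_0+1]$. This has probability at least $ce^{-(a-b)}\gtrsim1$.

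Fix $\lambda\in I'$. The younger children of $v$ form, together with $v$, a copy of $\mathcal Y_{b+1}$. Outside a negligible event their branches are tame, with total response $o(1)$. Condition on them, and on the gadget as in Lemma 6. Then
$$t_v(\lambda)=t_0+V(\lambda)+x_1+x_2 .$$
Here $t_0=o(1)$ is fixed, $x_1$ and $x_2$ are the responses of the two old branches, and the three random terms are independent.

Let $\mathcal A$ be the event that both old branches are tame, have height at most $\ell/4$, and have response in $[0.1,0.9]$. On $\mathcal A$, each has at least $1/(E\ell^3)$ nodes, by Lemma 4(i).

By the same lemma, as an old branch grows, its response w.h.p. crosses $[0.1,0.9]$ in steps of at most $4\lambda\ell^2$. It does so before the size exceeds $1/\lambda$. Each such size has probability at least $cE$. So each subinterval $J$ with $|J|\ge\sqrt E$ receives probability at least $c|J|/\ell^2$. Convolving the two responses gives
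$$\Pr[\mathcal A,\ t_v(\lambda)\in J]\gtrsim|J|\qquad\text{for }J\subset[0.4,1.6],\ |J|\ge\sqrt E . \tag{8}$$

We now refine the resolution. Let $F_\delta$ be the Fejér kernel with Fourier transform $(1-\delta|\xi|)_+$, and let $s\in[\frac12,\frac32]$. By (8), $\mathbb E[\mathbf 1_{\mathcal A}F_\delta(t_v(\lambda)-s)]\gtrsim1$ for $\delta\in[\sqrt E,1]$.

Suppose instead that $\delta\in[\eta,\sqrt E]$. Since $V$ is independent of $\mathcal A$, $x_1$ and $x_2$, Fourier inversion shows that replacing $F_{\sqrt E}$ by $F_\delta$ changes this expectation by at most
$$\int_{|\xi|\le1/\eta}\sqrt E\,|\xi|\,|\mathbb Ee^{i\xi V(\lambda)}|\,d\xi\ \lesssim\ \sqrt E\ \le\ n^{-\varepsilon/2},$$
by (6). As $F_\delta(x)\le C\delta/(\delta^2+x^2)$, we conclude that
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\,\frac{\delta}{\delta^2+(t_v(\lambda)-s)^2}\Big]\gtrsim1\qquad\text{for all }s\in[\tfrac12,\tfrac32],\ \delta\in[\eta,1]. \tag{9}$$

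*Step 3: shielding it from the rest of the tree.* Fix all hanging trees except the one at $p$. With probability $\gtrsim1$, the node $p$ has exactly two children $v,v'$ of age in $[a_0+1,a_0+2]$, and both are resonators. Schur complements give
$$G_{vv}=\frac1{1-t_v(z)-\chi},\qquad\frac1\chi=Y-\frac1{1-t_{v'}(z)} .$$
Here $\mathrm{Im}\,\chi>0$, and $Y$ depends on neither of the two branches.

Condition on $Y$. If $\mathrm{Re}\,Y\le0$, require $t_{v'}(\lambda)\in[0.8,0.9]$. Otherwise require $t_{v'}(\lambda)\in[1.1,1.2]$. Also require the event $\mathcal A$ for $v'$. By (8), this has probability $\gtrsim1$. By Lemma 4(ii), it forces $|\mathrm{Re}(1/\chi)|\ge4$, so $|\chi|\le\frac14$.

Now condition on $\chi$, and put $s=1-\mathrm{Re}\,\chi$ and $\delta=\mathrm{Im}\,\chi+\eta/E$. On the event $\mathcal A$ for $v$, the node $v$ is large, and Lemma 4(ii) gives
$$\mathrm{Im}\,(t_v(z)+\chi)\ge\delta/\ell^3,\qquad|1-t_v(z)-\chi|\le|t_v(\lambda)-s|+C\ell^2\delta .$$
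So (9) yields $\mathbb E[\mathbf 1_{\mathcal A}\,\mathrm{Im}\,G_{vv}]\gtrsim1$. Hence $\mathbb E_pA_p\gtrsim|I|/E$, whatever the other hanging trees are. Summing over the skeleton,
$$\sum_p\mathbb E_pA_p\ge\mu:=\ell^{-C}n|I| .$$

*Step 4: resampling.* Deleting row and column $p$ changes $N(I)$ by at most one, and decouples the rest of the hanging tree at $p$. On that part, the inverse of the restricted Laplacian has diagonal entries $\mathrm{dist}(v,p)$. So the reciprocals of its eigenvalues sum to
$$\sum_vw(v)\,\mathrm{dist}(v,p)\le C\ell^2/E .$$
At most $C\ell^2$ of these eigenvalues therefore lie below $2E$. The remaining matrix does not depend on this hanging tree. So Lemma 7(ii) applies with $r=C\ell^2$.

Iterating it from $q=\mu/4$ up to $\mu/2$ gives $\Pr[N(I)\le\mu/4]\le2^{-c\mu/\ell^2}$. This is negligible because $\mu\gtrsim n^\varepsilon$. □

### A.4 The power spectra of the labels

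Deleting the edges among nodes $1,\dots,m$ cuts $T_n$ into $m$ *pieces*. By Pólya's urn, their sizes form a uniform composition of $n$. Given the sizes, the pieces are independent random recursive trees. A given piece has more than $s$ nodes with probability at most $(1-s/(n-1))^{m-1}$. So w.h.p. every piece has at most $\ell n/m$ nodes, and total weight at most $\ell^2n/m$.

Let $\mathrm{top}_m(v)$ be the root of the piece containing $v$, and put
$$Z_m(v)=\frac{D(\mathrm{top}_m(v))-\log m}{\sqrt{\log n}} .$$
Thus $Z_n=Z$.

**Theorem 3 (phase diagram for depth).**

*Step 1: empirical laws.* Let $m=n^{\gamma+o(1)}\le n$ with $\gamma\in(0,1]$. We claim that the empirical law of $Z_m$ tends in probability to $\mathcal N(0,\gamma)$, and that its fourth moment has bounded expectation.

For fixed $v$, the events that $i$ is an ancestor of $v$, for $i<v$, are independent with probabilities $1/i$ (compare Devroye, 1988). This gives the Gaussian limit and the moment bound at one uniform node. The ancestral lines of two nodes $v<v'$ evolve independently until they meet. They meet above index $i$ with probability at most $1/v+1/i$. So their ancestor counts differ from independent ones by an amount bounded in probability. The values at two uniform nodes are therefore asymptotically independent, and the claim follows by the second-moment method.

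The claim also holds with weights $w$. Indeed, sampling a node by weight is a mixture of sampling a uniform node and sampling an endpoint of a uniform edge. Along an edge, $Z_m$ changes by at most $(\log n)^{-1/2}$.

*Step 2: the low-frequency part.* Fix $\gamma\in(0,1)$ and $E=n^{\gamma-1}$. Let $\Pi$ project onto the frequencies in $[0,E]$. We show that $\nu_y([0,E])\to S_\Phi(\gamma)$. By Step 1, we may approximate $\Phi$ in Gaussian $L^2$ and assume it is bounded and Lipschitz. Error terms below hold in probability.

Take $m=\lfloor nE\ell^4\rfloor$. For a signal $f$, let $\bar f$ be its weighted average on each piece. If $f=\Pi f$, then (2) gives
$$\|f-\bar f\|^2\le(\ell^3n/m)\,E\,\|f\|^2=o(\|f\|^2).$$
Since $\langle y-\bar y,f\rangle=\langle y,f-\bar f\rangle$, it follows that $\|\Pi y-\Pi\bar y\|=o(\sqrt n)$.

All but $n/\ell$ nodes lie in pieces whose size is between $n/(m\ell)$ and $\ell n/m$. Apply Step 1 inside each such piece. The extra weight at its root is at most $\ell$ and does not matter. We get
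$$\|\bar y-\Psi(Z_m)\|=o(\sqrt n),\qquad\Psi(x)=\mathbb E\,\Phi\big(x+\sqrt{1-\gamma}\,\Gamma\big).$$

Next let $m'=\lfloor nE\rfloor$. The number of ancestors of a node in $(m',m]$ has second moment $O((\log\log n)^2)$. Hence $\|\Psi(Z_m)-\Psi(Z_{m'})\|=o(\sqrt n)$. The signal $\Psi(Z_{m'})$ varies only along the first $m'-1$ edges, so its energy is at most $Cm'/\log n$. Its squared norm above frequency $E$ is thus at most $Cn/\log n$.

Together these bounds give $\|\Pi y-\Psi(Z_m)\|=o(\sqrt n)$. By Step 1,
$$\nu_y([0,n^{\gamma-1}])\ \to\ \frac{\mathrm{Var}\,\Psi(\sqrt\gamma\,\Gamma)}{\mathrm{Var}\,\Phi(\Gamma)}=S_\Phi(\gamma).$$
Insert this into Theorem 2 and let $\varepsilon\to0$, using the continuity of $S_\Phi$ on $[0,1]$. □

**Theorem 5 (operator choice).** The label is a sum of the $m$ orthogonal piece indicators with independent signs, and $\|y\|^2=3n-2$. Condition on a tree that obeys the bounds above. For any subspace $\mathcal S$ independent of the signs, averaging over the signs gives
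$$\mathbb E\|\mathrm{Proj}_{\mathcal S}\,y\|^2\le(\ell^2n/m)\dim\mathcal S . \tag{10}$$
In particular, centering $y$ changes it by $o(\sqrt n)$.

*Symmetric filter.* Fix a small $\varepsilon>0$. Since $\mathcal E(y)\le4m$, the measure $\nu_y$ has mass $o(1)$ above $n^{\gamma-1+\varepsilon}$. By Theorem 4(i) and (10), it has mass $o(1)$ below $n^{\gamma-1-\varepsilon}$. Theorem 2 gives the limit.

*Directed filter, $\gamma>\beta$.* Since $U_{\rm a}^{H+1}=U_{\rm a}^H$, we have $\dim\mathcal F(P)\le1+d(H+1)$. So (10) gives $R^2\to0$.

*Directed filter, $\gamma<\beta$.* Let $g(v)=y(v)-y(\mathrm{pa}(v))$, so that $g(1)=0$ and $|g|^2\le4m$. Let $Q=\sum_{k<H}U_{\rm a}^k$. Then $Qg=y-y(1)\mathbf 1$, and each row of $Q$ has Euclidean norm at most $H$.

The vector $y(1)\mathbf 1+QXX^\top g/d$ lies in $\mathcal F(P)$, and its mean over $X$ is $y$. Each entry of $QXX^\top g/d$ averages $d$ independent products of two Gaussians, so its variance is at most $2H^2|g|^2/d\le8H^2m/d$. This tends to zero, and hence $R^2\to1$. □
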